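# LIMIT LAWS FOR THE MODE-EXISTENCE STATISTIC

Claude

*Autonomous unpublished manuscript*

Minnotte (1997) tests a mode of a normal kernel density estimate by its mass above the higher adjacent antimode, computed at the bandwidth where the mode splits. Under his assumptions, which include bounded support and nondegenerate stationary points, we replace his upper bounds for this statistic by limit distributions. For a unimodal density the exact order is $n^{-3/5}$, and the limit is universal up to scale. With two or more true modes the error has exact order $n^{-2/5}$, except when the mass of the mode extends to an end of the support; it is then $n^{-1/5}$ or $n^{-2/5}\log n$. We also find the limit law of the largest mass among all spurious modes and fragments of true modes, over all bandwidths below a small constant. This result allows unbounded support, subject to a tail condition, and stationary points of any finite order. It covers every finite normal mixture. When the stationary points are nondegenerate, it gives an asymptotically exact adjustment for multiple testing.

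*AMS 2020 subject classifications.* Primary 62G10, 62G07; secondary 62G20.

*Key words and phrases.* Bump hunting, critical bandwidth, excess mass, mode tree, multiple testing.

## 1. Introduction.

Given a sample $X_1,\dots,X_n$ from a density $f$, the normal kernel estimate

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\phi_h(x-X_i),\qquad \phi_h(x)=h^{-1}\phi(x/h),$$

acquires more and more modes as $h$ decreases. A few of them reflect the population and the rest are noise. To tell them apart, one needs to know how large a mode noise alone can produce.

For global tests of the number of modes, much is known. Mammen, Marron and Fisher (1992) found the order of Silverman's (1981) critical bandwidth. Its limit law appears in Hall and York (2001) and, for other kernels, in Hall, Minnotte and Zhang (2004). The excess mass test of Müller and Sawitzki (1991) was calibrated by Cheng and Hall (1998) for one mode, and by Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) for several. Cheng and Hall (1999) treat densities with a shoulder. In another direction, Chaudhuri and Marron (2000) and Dümbgen and Walther (2008) make simultaneous statements about increases and decreases, the latter with finite-sample guarantees.

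Minnotte (1997) instead tests each mode in the mode tree of Minnotte and Scott (1993), using its mass $M_i$. He gives the bound $M_i=O_P(n^{-3/5}(\log n)^{3/4})$ for the first two modes when $f$ is unimodal, and an error bound $O_P(n^{-2/5}(\log n)^{1/2})$ when $f$ is bimodal. We know of no later sharpening of these bounds. His simulations show that single tests are conservative, while testing the whole tree often produces false modes.

Theorems 1 and 2 below give the exact orders and limit laws under his assumptions, for any number of true modes. Theorem 3 passes from the first few modes to all modes at all sufficiently small bandwidths, and it needs neither bounded support nor nondegenerate stationary points.

The local Gaussian approximation that we use comes from the work on critical bandwidths cited above. That approximation does not control very small bandwidths or the tails. The mass of a mode is measured from a single value of $\hat f_h$, so two narrow dips far apart could enclose a large mass. The main new step is to exclude this, by showing that the data are too rough for $\hat f_h$ to be unimodal on a long, nearly level interval.

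## 2. Testing modes.

Consider a smooth function $g$ with finitely many turning points. The *basin* of a mode is the open interval between its neighbouring antimodes, a missing antimode being replaced by $\pm\infty$. Its *level* $\lambda$ is the larger of the values, or limits, of $g$ at the ends of the basin. Its *cap* is the closure of the part of the basin where $g>\lambda$, and its *mass* is

$$M=\int_{\text{cap}}(g-\lambda).$$

We put $M=\infty$ if $\lambda=-\infty$.

As $h$ decreases, a mode of $\hat f_h$ *splits* when new turning points appear in its basin. Minnotte's statistic $M_i$ is the mass of the mode at its splitting bandwidth $h_{\text{test},i}$. As in his paper, modes carry odd indices, and $h_{\text{crit},k}$ is the smallest bandwidth giving at most $k$ modes.

Our limits come from applying the same definitions to random fields. Let $Z$ be standard normal, with distribution function $\Phi$. Throughout, $E$ denotes expectation over $Z$ alone. For an integer $\gamma\ge1$ and a two-sided standard Brownian motion $W$, put

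$$Y^{\gamma,\pm}(x,t)=\pm\frac{E(x+tZ)^{\gamma+1}}{\gamma+1}+\int\phi_t'(x-v)W(v)\,dv,\qquad t>0. \tag{1}$$

The variable $t$ plays the part of the bandwidth. Like the kernel estimate, this field satisfies $Y_t=tY_{xx}$. A *fold* is a point $(x,t)$ where $Y_x=Y_{xx}=0$.

**PROPOSITION 1.** *Almost surely, $Y^{\gamma,\pm}$ has at least one fold, and finitely many with $t\ge\epsilon$ for each $\epsilon>0$. As $t$ decreases, each fold creates one mode and one antimode, and every mode splits at some positive $t$. The supremum $S^{\gamma,\pm}$ of all finite masses, over all $t>0$, is positive and finite. Its distribution function $\Gamma^{\gamma,\pm}$ is continuous.*

All proofs are in the Appendix.

## 3. Implementation.

The following procedure attaches a multiplicity-adjusted $p$-value to every mode with $h\le h_*=n^{-1/7}$.

Let $\hat z_1,\hat z_3,\dots$ be the modes of $\hat f_{h_*}$ with mass greater than $n^{-1/2}$. Let $\hat z_2,\hat z_4,\dots$ minimize $\hat f_{h_*}$ between consecutive ones. Put

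$$\hat\mu_j=\bigl\{\hat f_{h_*}(\hat z_j)^3/|\hat f_{h_*}''(\hat z_j)|\bigr\}^{1/5}.$$

To a mode of mass $M$ assign

$$\hat p(M)=1-\prod_{j\text{ odd}}\Gamma^{1,-}\Bigl(\frac{n^{3/5}M}{\hat\mu_j}\Bigr)\prod_{j\text{ even}}\Gamma^{1,+}\Bigl(\frac{n^{3/5}M}{\hat\mu_j}\Bigr). \tag{2}$$

The two distribution functions in (2) depend on neither $f$ nor $n$, so no resampling of the data is required. Corollary 1 gives conditions under which (2) is valid.

## 4. Theoretical investigations.

Minnotte's assumptions, which he takes from Mammen, Marron and Fisher (1992), are the following. His fifth assumption is implied by (A2).

**ASSUMPTIONS.**

(A1) The density $f$ is bounded, and its support is a bounded interval $[a,b]$.

(A2) On $(a,b)$ it has two continuous derivatives.

(A3) The limits $f'(a+)$ and $f'(b-)$, understood to be finite, are positive and negative, respectively.

(A4) Wherever $f'=0$, we have $f>0$ and $f''\ne0$.

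For Theorem 3 we need only the following weaker conditions.

(B1) The density is positive and continuously differentiable on $(a,b)$, where $-\infty\le a<b\le\infty$, and vanishes outside $[a,b]$.

(B2) $\liminf_{x\downarrow a}f'(x)/f(x)^2>0$ and $\limsup_{x\uparrow b}f'(x)/f(x)^2<0$.

(B3) At each zero $z_j$ of $f'$ in $(a,b)$, we have $f'(z_j+v)\sim\theta_jv^{\gamma_j}$ as $v\to0$, for some $\theta_j\neq0$ and integer $\gamma_j\ge1$.

Conditions (A1)–(A4) imply (B1)–(B3), with $\gamma_j=1$ and $\theta_j=f''(z_j)$. Student densities and all finite normal mixtures also satisfy (B1)–(B3), since they are analytic and $|f'|/f^2\to\infty$ in their tails.

There are finitely many stationary points $z_1<z_2<\cdots$. Define

$$\nu_j=\{f(z_j)/\theta_j^2\}^{1/(2\gamma_j+3)},\qquad \mu_j=\{f(z_j)\nu_j\}^{1/2}.$$

When $\gamma_j=1$, $\mu_j=\{f(z_j)^3/|f''(z_j)|\}^{1/5}$ is the scale constant that Cheng and Hall (1998) found for the excess mass. With independent Brownian motions $W_j$, put

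$$Y_j(x,t)=\theta_j\frac{E(x+tZ)^{\gamma_j+1}}{\gamma_j+1}+f(z_j)^{1/2}\int\phi_t'(x-v)W_j(v)\,dv.$$

By Brownian scaling,

$$(\nu_j/\mu_j)\,Y_j(\nu_jx,\nu_jt)\ \text{ has the law of }\ Y^{\gamma_j,\operatorname{sgn}\theta_j}(x,t). \tag{3}$$

We begin with the unimodal case. Just below its highest fold, $Y^{1,-}$ has two modes. Let $\zeta_1,\zeta_3$ be the values of $t$ at which they split, and let $\xi_1,\xi_3$ be their masses there. These four variables are almost surely positive and finite.

**THEOREM 1.** *Let $f$ be unimodal and satisfy* (A1)–(A4). *For the two modes observed just below $h_{\mathrm{crit},1}$,*

$$\bigl(n^{1/5}h_{\mathrm{test},i},\ n^{3/5}M_i\bigr)_{i=1,3}\ \xrightarrow{d}\ (\nu_1\zeta_i,\ \mu_1\xi_i)_{i=1,3}.$$

Next suppose that $f$ satisfies (A1)–(A4) and has $k\ge2$ modes $z_1,z_3,\dots,z_{2k-1}$. For odd $j$, let $\lambda_j$ be the greatest value of $f$ at an antimode adjacent to $z_j$. Let $(p_j,q_j)$ be the component of $\{x\in(a,b):f(x)>\lambda_j\}$ containing $z_j$. The population mass is

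$$\mathscr M_j=\int_{p_j}^{q_j}(f-\lambda_j).$$

In the limit, the basin of this mode runs from the rightmost antimode of $Y_{j-1}(\cdot,t)$, through all of $Y_j(\cdot,t)$, to the leftmost antimode of $Y_{j+1}(\cdot,t)$. Fields with index $0$ or $2k$ are omitted. Let $H_j\in(0,\infty)$ be the largest $t$ at which a fold occurs in this basin. Let $\Lambda_j$ be the greatest value of $Y_i(\cdot,H_j)$ at a bounding antimode, among those $i=j\pm1$ with $f(z_i)=\lambda_j$.

**THEOREM 2.** *Let $f$ satisfy* (A1)–(A4) *and have $k\ge2$ modes. Let $M_1,M_3,\dots,M_{2k-1}$ be the statistics of the $k$ modes observed just above $h_{\mathrm{crit},k}$. Then $n^{1/5}h_{\mathrm{test},j}\xrightarrow{d}H_j$, jointly with the following limits.*

(a) *If $a<p_j$ and $q_j<b$, then*

$$n^{2/5}(M_j-\mathscr M_j)\xrightarrow{d}\tfrac12H_j^2\{f'(q_j)-f'(p_j)\}-(q_j-p_j)\Lambda_j,$$

*and the limit has no atoms.*

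(b) *If $f(a+)>f(z_2)$, then*

$$n^{1/5}(M_1-\mathscr M_1)\xrightarrow{d}-H_1\,f(a+)\,\phi\bigl(\Phi^{-1}\{f(z_2)/f(a+)\}\bigr).$$

(c) *If $f(a+)=f(z_2)$, then*

$$\frac{n^{2/5}}{\log n}(M_1-\mathscr M_1)\xrightarrow{d}-\tfrac15f'(a+)H_1^2.$$

*The mirror images of* (b) *and* (c) *hold for $M_{2k-1}$, and these cases are exhaustive.*

Parts (b) and (c) show that Minnotte's Theorem 3 needs an additional hypothesis. Its proof supposes that $f$ crosses the level of the antimode smoothly on the far side of each mode. The density proportional to $2+\cos x$ on $[-\pi/2,5\pi/2]$ satisfies all his stated assumptions, yet the error has order $n^{-1/5}$.

We now turn to the rest of the tree. Fix a small $\delta_0>0$. Call a mode of $\hat f_h$ *principal* if its basin contains $[z-\delta_0,z+\delta_0]$ for some mode $z$ of $f$, and *minor* otherwise. The minor modes include those in the tails, on slopes and shoulders and in valleys. They also include the fragments into which a true peak breaks, such as the two modes of Theorem 1. Let

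$$M_n^*(\bar h)=\sup\{\text{mass of }u:\ u\text{ is a minor mode of }\hat f_h,\ 0<h\le\bar h\}.$$

No lower bound is placed on $h$.

**THEOREM 3.** *Let $f$ satisfy* (B1)–(B3), *and put $\gamma=\max_j\gamma_j$. For every sufficiently small $\delta_0$ there are constants $h_0,m_0>0$ with the following properties. Let $\bar h_n\le h_0$ satisfy $n^{1/(2\gamma+3)}\bar h_n\to\infty$; the choice $\bar h_n=h_0$ is allowed.*

(a) *With independent variables $S_j$ distributed as $S^{\gamma_j,\operatorname{sgn}\theta_j}$,*

$$n^{(\gamma+2)/(2\gamma+3)}M_n^*(\bar h_n)\ \xrightarrow{d}\ \max_{j:\gamma_j=\gamma}\mu_jS_j.$$

(b) *With probability tending to one, every principal mode with $h\le h_0$ has mass at least $m_0$, and every mode of $f$ is represented by a principal mode for all $h\in[\bar h_n,h_0]$.*

When $\gamma=1$, the largest minor mass therefore has the same order $n^{-3/5}$ as a single statistic in Theorem 1. Searching over locations and bandwidths costs no logarithmic factor. A shoulder with $\gamma_j=2$ raises the order to $n^{-4/7}$.

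**COROLLARY 1.** *Let $f$ satisfy* (B1)–(B3) *with every $\gamma_j=1$, and let $0<\alpha<1$. The probability that some minor mode with $h\le n^{-1/7}$ has $\hat p<\alpha$ tends to $\alpha$. With probability tending to one, every mode of $f$ is represented in this range by a principal mode with $\hat p<\alpha$.*

## 5. Future directions.

The results above are for a fixed density. They are not uniform as a mode degenerates into a shoulder, and they exclude densities with flat stretches, such as the uniform. We have not tabulated $\Gamma^{1,\pm}$ or studied (2) in finite samples. The asymptotic level of Minnotte's own Monte Carlo calibration also remains to be found.

## APPENDIX

**Notation.** Assume (B1)–(B3). Then $f$ is bounded and of bounded variation. Write $L=\log n$, $g=\hat f_h$ and $f_h=f*\phi_h$. Let $F$, $F_h$ and $\hat F_h$ be the distribution functions, or measures, of $f$, $f_h$ and $g$. Let $F_n$ be the empirical one, and put $G_n=F_n-F$. Monotone functions count as unimodal.

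Fix $\delta>0$ so that the intervals $[z_j-3\delta,z_j+3\delta]$ are disjoint subsets of $(a,b)$. On them, $|f'(x)|\asymp|x-z_j|^{\gamma_j}$. Put

$$U_j=(z_j-\delta,z_j+\delta),\qquad V_j=[z_j-2\delta,z_j+2\delta].$$

The components of $\mathbb R\setminus\bigcup U_j$ are *slopes*. The two components of $V_j\setminus U_j$ are *collars*.

When working near one stationary point, we drop the index $j$, also from $\gamma_j$, and write

$$r=n^{-1/(2\gamma+3)},\qquad \sigma=r^{\gamma+1}=(nr)^{-1/2},\qquad \rho=r\sigma$$

for the local units of length, height and mass. We also put

$$h=rt,\qquad \tau_0=\sigma^{3/2},\qquad d(x)=1+(|x-z|/r)^\gamma,\qquad \eta=0.01,\qquad \omega(s)=s^{1/2-\eta}+s^{1+\eta}.$$

**A good event.** Fix $\alpha>0$. We construct an event $\Omega_n$, of probability at least $1-\alpha$ for large $n$, on which three properties hold.

First, apply Bernstein's inequality to the intervals with endpoints at the $i/n$ quantiles of $F$. With probability tending to one,

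$$|G_n(I)|\le C\{(F(I)L/n)^{1/2}+L/n\}\quad\text{for all intervals }I. \tag{4}$$

Integrating (4) over the level sets of $\phi_h(x-\cdot)$ and using the Cauchy–Schwarz inequality gives

$$|g(x)-f_h(x)|\le C\Bigl\{\Bigl(\frac{f_h(x)L}{nh}\Bigr)^{1/2}+\frac L{nh}\Bigr\}\quad\text{for all }x,h. \tag{5}$$

Second, by Komlós, Major and Tusnády (1975), there are Brownian bridges $B_n$ with

$$\sup|G_n-n^{-1/2}B_n\circ F|=O_P(L/n). \tag{6}$$

The Hölder seminorms of order $1/2-\eta$ of a Brownian motion on unit intervals are identically distributed and have all moments. Hence, for some almost surely finite $K'$,

$$|W(v+s)-W(v)|\le K'(1+|v|)^\eta\omega(|s|)\quad\text{for all }v,s. \tag{7}$$

Write $B_n(u)=W(u)-uW(1)$, and apply (7) to $r^{-1/2}\{W(F(z)+rv)-W(F(z))\}$. Note that $F$ is Lipschitz and $L/n=\rho\sigma L=o(\rho\,\omega(\tau_0))$. For a large constant $K$, it follows that with probability at least $1-\alpha/3$,

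$$|G_n(x+rs)-G_n(x)|\le K\rho\,d(x)^\eta\,\omega(|s|\vee\tau_0)\quad\text{for all }x,s\text{ and }j. \tag{8}$$

Since $g^{(i)}(x)-f_h^{(i)}(x)=\int\phi_h^{(i+1)}(x-v)\{G_n(v)-G_n(x)\}\,dv$, this implies

$$|g^{(i)}(x)-f_h^{(i)}(x)|\le CK\,r^{\gamma+1-i}\,t^{-i-1}d(x)^\eta\,\omega(t\vee\tau_0),\qquad i=0,1,2. \tag{9}$$

Third, we need the data to be rough. The *$\beta$-cells* are the bounded intervals $F^{-1}((i\beta,(i+1)\beta])$ with $0<i\beta<(i+1)\beta<1$. A *$(\beta,m)$-block* consists of $2m$ consecutive cells, grouped into $m$ adjacent pairs. It is *rough* if both of the following hold:

- every cell $B$ satisfies $\beta/2\le F_n(B)\le2\beta$;
- in at least $m/2$ pairs, the two values of $\log(F_n(B)/|B|)$ differ by at least $(64n\beta)^{-1/2}$.

If $n\beta\ge L^2$, the first requirement follows from (4). For the second, condition on the number of observations in each pair, assuming these numbers lie in $[n\beta,4n\beta]$. The splits within pairs are then independent. If a pair holds $N$ observations, the count $N'$ in its left cell is binomial$(N,1/2)$, with atoms at most $N^{-1/2}$. Successive values of $\log\{N'/(N-N')\}$ differ by at least $4/N$. This logarithm therefore falls within $1/(4\sqrt N)$ of any prescribed number with probability at most $1/8+N^{-1/2}\le1/4$. By Hoeffding's inequality, the probability that (4) holds and a given block is not rough is at most $\exp(-m/8)$.

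We require roughness for two families of blocks.

(R1) All blocks with $m=\lceil L^4\rceil$ and with $\beta\ge L^5/n$ a power of $2$.

(R2) For each $j$ and each power of two $\tau\in[\tau_0,\epsilon_0]$, all blocks with $\beta=r\tau^{0.9}$ and $m=\lceil\tau^{-0.15}\rceil$ that lie within $2r\tau^{-5/4}$ of $z$.

The first family has at most $n$ members. The second has at most $C\tau^{-3}$ members for each $\tau$, and satisfies $n\beta\ge\sigma^{-0.65}$. If $\epsilon_0$ is a small enough power of $2$, the total failure probability is below $\alpha/3$ for large $n$.

Let $\Omega_n$ be the event that (4) and (8) hold and all these blocks are rough. Statements about $g$ below are made on $\Omega_n$, for large $n$. Constants $c,C$ may depend on $f$ and $K$, but not on $\epsilon_0$, which we may decrease further. The constant $h_0\le1$ depends only on $f$ and $\delta_0$.

**LEMMA 1.** *There are $A,c>0$, depending only on $f$, such that the following hold for $h\le h_0$.*

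(i) *On each slope, $f\le3f_h$ and $|f_h'|\ge cf_h^2$, and $f_h$ is monotone in the same direction as $f$.*

(ii) *If $Ah\le|x-z|\le2\delta$, then $f_h'(x)$ has the sign of $f'(x)$, and $|f_h'(x)|\ge c|x-z|^\gamma$.*

(iii) *If $|x-z|\le Ah$, then $f_h^{(i)}(x)/\theta\ge ch^{\gamma+1-i}$, where $i=1$ for even $\gamma$ and $i=2$ for odd $\gamma$.*

PROOF. (i) Suppose $f$ increases on the slope. On its $\delta/2$-neighbourhood, $df\ge cf^2dx$ as measures, by (B2). For $x$ on the slope,

$$f_h(x)\ge f(x)P(0\le hZ\le\delta/2)\ge f(x)/3.$$

Let $w\ge\delta/2$ be the distance from $x$ to the complement of the neighbourhood. Then

$$f_h'(x)=\int\phi_h(x-y)\,df(y)\ge c(\phi_h*f^2)(x)-C\phi_h(w).$$

Since $f$ is bounded below near each finite end of the neighbourhood, $(\phi_h*f^2)(x)\ge c\phi_h(w-\delta/8)$. The negative term is thus absorbed for small $h$, uniformly in $x$. Jensen's inequality gives $\phi_h*f^2\ge f_h^2$.

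(ii) Suppose that $x>z$ and $f'(x)>0$; the other cases are symmetric. In the same integral, $[x,x+\delta]$ contributes at least $c(x-z)^\gamma$. The range $[z-3\delta,z]$ contributes $O(h^\gamma)$, since $|y-z|\le|y-x|$ there. The range $|y-z|>3\delta$ contributes $O(\phi_h(\delta))$, and the remainder is nonnegative. Now take $A$ large.

(iii) By dominated convergence, as $h\to0$,

$$h^{-\gamma-1}\{f_h(z+hv)-f(z)\}\to\theta E(v+Z)^{\gamma+1}/(\gamma+1), \tag{10}$$

locally uniformly in $v$ with all derivatives. Even moments of $v+Z$ are positive. □

The next lemma follows the localization argument used for critical bandwidths; compare Hall, Minnotte and Zhang (2004), Section 5.4.

**LEMMA 2.** *Let $\epsilon>0$. For all sufficiently large $T$, and then all sufficiently large $R$, the following hold.*

(i) *If $\epsilon r\le h\le Tr$, then $g'$ has the sign of $f'$ on $V\setminus(z-Rr,z+Rr)$.*

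(ii) *If $Tr\le h\le h_0$ and $\gamma$ is even, $g$ has no stationary point in $V$. If $\gamma$ is odd, it has exactly one, of the same type as $z$ and within $Ah$ of $z$.*

(iii) *If $\epsilon r\le h\le h_0$, then $g'\neq0$ on the bounded slopes. Under* (A1)–(A4), *this holds on all slopes.*

PROOF. For $t\ge\epsilon$, (9) gives $|g'-f_h'|\le C_\epsilon r^\gamma d^\eta$. The lower bound in Lemma 1(ii) is $cr^\gamma(d-1)$. So $g'$ has the sign of $f'$ at points of $V$ with $|x-z|\ge\max(Ah,C_\epsilon'r)$. This proves (i).

For $t\ge1$ and $|x-z|\le Ah$, the ratio of (9) to the bound in Lemma 1(iii) is at most $Ct^{-(1-\eta)(\gamma+1)}$. This proves (ii).

On bounded sets, $|g'-f_h'|\le C_\epsilon r^{\gamma(1-\eta)}\to0$. On bounded slopes, $|f_h'|\ge c$ by Lemma 1(i). Under (A1)–(A4), $f'$ is bounded below by a positive constant on $(a,z_1-\delta/2]$, so $f_h'\ge c$ on $[a,z_1-\delta]$ as well. To the left of all the data, $g'>0$. The right end is symmetric. □

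**LEMMA 3.** *Suppose $g$ is unimodal on a rough $(\beta,m)$-block with $n\beta\ge1$, and $|\hat F_h-F_n|\le2^{-8}(\beta/n)^{1/2}$ at the endpoints of its cells. Then the numbers $\log(\hat F_h(B)/|B|)$, for cells $B$ of the block, have range at least $m/(64\sqrt{n\beta})$.*

PROOF. Each number is within $2^{-5}(n\beta)^{-1/2}$ of $\log(F_n(B)/|B|)$. So at least $m/2$ pairs differ by at least $2^{-4}(n\beta)^{-1/2}$. By the mean value theorem, the numbers are values of $\log g$ at increasing points. They therefore form a unimodal sequence, whose total variation is at most twice its range. □

**LEMMA 4.** *For all $h\le h_0$, every cap contained in a slope has mass at most $CL^8n^{-2/3}$.*

PROOF. Let the cap be $I=[p,q]$, and suppose $f$ increases on the slope. Put

$$y=f_h(q),\qquad\kappa=\max(hy,L^2/n).$$

Then $f\le3y$ on $I$. Call the cap *dense* if $hy>L^2/n$, and *sparse* otherwise.

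For a dense cap, (5) gives $|g-f_h|\le D$ on $I$, where $D=Cy\{L/(n\kappa)\}^{1/2}=o(y)$. Since $g(p)=g(q)$ and $f_h$ increases,

$$y-2D\le f_h\le y\ \text{ on }I,\qquad M\le2D|I|. \tag{11}$$

Lemma 1(i) now yields $|I|\le CD/y^2$, so $M\le CL/(n\kappa)$. This settles the case $\kappa>n^{-1/3}$. Assume from now on that $\kappa\le n^{-1/3}$.

Let $I'=[p+3hL,q-3hL]$, which may be empty. We claim that

$$|\hat F_h-F_n|\le CL(\kappa/n)^{1/2}\quad\text{on }I'. \tag{12}$$

We use the identity

$$\hat F_h(x)-F_n(x)=\{F_h(x)-F(x)\}+E\{G_n(x+hZ)-G_n(x)\}. \tag{13}$$

For $x\in I'$,

$$E|F(x+hZ)-F(x)|\le3hy+P(|Z|>L)\le C\kappa.$$

By (4) and Jensen's inequality, the second term of (13) is $O((\kappa L/n)^{1/2})$. For a sparse cap, the first term is $O(\kappa)=O(L(\kappa/n)^{1/2})$.

For a dense cap and $v\in[p+2hL,q-2hL]$, monotonicity gives

$$f_h(v-hL)-CP(|Z|>L)\le f(v)\le f_h(v+hL)+CP(|Z|>L).$$

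Since $D\ge1/n$, (11) gives $|f(v)-y|\le3D$. The first term of (13) equals $E\int_x^{x+hZ}(f-y)$, and is therefore $O(hD)=O((\kappa L/n)^{1/2})$. This proves (12).

Take a power of two $\beta\in[L^3\kappa,2L^3\kappa)$ and $m=\lceil L^4\rceil$. Suppose $I'$ contains $2m+2$ consecutive cells. By (R1), (12) and Lemma 3, the oscillation of $\log g$ on the middle $2m$ cells is at least

$$cL^{5/2}(n\kappa)^{-1/2}.$$

For a dense cap, however, this oscillation is at most $CD/y\le CL^{1/2}(n\kappa)^{-1/2}$. For a sparse cap, each of the two outer cells contains an observation, at which $g\ge\phi_h(0)/n$. By unimodality, $\phi_h(0)/n\le g\le\phi_h(0)$ between these observations, so the oscillation is at most $L=L^2(n\kappa)^{-1/2}$. Both cases give a contradiction.

Consequently $F(I')\le(2m+3)\beta$, and $F(I)\le F(I')+18hLy\le CL^7\kappa$. It follows that

$$F_h(I)\le6hLy+F(I)+P(|Z|>L)\le CL^7\kappa.$$

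For a sparse cap, (4) gives

$$M\le\hat F_h(I)=EF_n(I+hZ)\le2F_h(I)+CL/n\le CL^9/n.$$

For a dense cap, $|I|\le2F_h(I)/y\le CL^7h$. Then (11) gives $M\le CL^8(\kappa/n)^{1/2}\le CL^8n^{-2/3}$. □

**LEMMA 5.** *Let $h=rt$ with $t\le\epsilon_0$, and let $\tau$ be the least power of $2$ with $\tau\ge t\vee\tau_0$.*

(i) *If $g$ is unimodal on an interval $I$ containing a point $x_0\in V$ with $d(x_0)\le\tau^{-5/4}$, then $|I|\le Cr\tau^{3/4}$.*

(ii) *Every cap contained in $V$ has mass at most $C\rho(t^{1/5}+\sigma^{1/8})$.*

PROOF. (i) Let $J$ be the set of points within $C_1r\tau^{3/4}$ of $x_0$. Choose $C_1$, depending on $f$, so that if $I\not\subset J$, then $I\cap J$ contains a block from (R2). This is possible because $f$ is bounded below near $V$.

On $J$ we have $d\le C\tau^{-5/4}$. For $x\in J$ and all $v$,

$$|f(x+v)-f(x)|\le C|v|(|x-z|+|v|)^\gamma.$$

Hence, on $J$,

$$|F_h-F|\le C\rho\tau^{3/4},\qquad|f_h-f|\le C\sigma\tau^{-1/4},\qquad\operatorname{osc}f\le C\sigma\tau^{-1/2}. \tag{14}$$

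By (8) and (13), $|\hat F_h-F_n|\le C\rho\tau^{0.47}$ on $J$, whereas $(\beta/n)^{1/2}=\rho\tau^{0.45}$. If $I\not\subset J$ and $\epsilon_0$ is small, Lemma 3 applies and gives a range of at least $\sigma\tau^{-0.6}/64$.

On the other hand, each cell has length at most $Cr\tau^{0.9}$, so (8) gives $|G_n(B)|\le C\rho\tau^{0.42}$. Thus

$$\hat F_h(B)/\beta=1+O(\sigma\tau^{-0.48}),\qquad \sigma\tau^{-0.48}\le\sigma^{0.28}\to0.$$

Also, $\beta/|B|$ is a value of $f$ on $J$. By (14), the range is at most $C\sigma\tau^{-1/2}$. This is a contradiction for small $\epsilon_0$, so $I\subset J$.

(ii) Let $I\subset V$ be a cap. Suppose first that $t<\tau_0$. Then $d\le C/\sigma\le\tau^{-5/4}$ throughout $V$, so (i) applies. Using (8) and the bound on $\hat F_h-F_n$,

$$M\le\hat F_h(I)\le Cr\tau^{3/4}+C\rho\tau^{0.35}\le C\rho\sigma^{1/8}.$$

Now let $t\ge\tau_0$, so that $t\le\tau\le2t$. If $I$ contains a point with $d\le\tau^{-5/4}$, then (9) and (14) bound the oscillation of $g$ on $I$ by $C\sigma\tau^{-0.53}$. With (i), this gives $M\le C\rho\tau^{0.22}$.

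Otherwise $d>\tau^{-5/4}$ on $I$. Then $I$ lies on one side of $z$, and $|f_h'|\ge cr^\gamma d$ on $I$ by Lemma 1(ii). Put $\bar d=\max_Id$. On the outer half of $I$, $d\ge2^{-\gamma}\bar d$. By (9), $|g-f_h|\le D=C\sigma\bar d^{\,\eta}\tau^{-0.51}$ on $I$. Since $g$ takes equal values at the ends of $I$ and $f_h$ is monotone,

$$cr^\gamma\bar d\,|I|\le2D,\qquad M\le2D|I|.$$

Therefore $M\le C\rho\,\bar d^{\,-0.98}\tau^{-1.02}\le C\rho\tau^{0.205}$. □

**The local limit.** Put

$$Y_{nj}(x,t)=\sigma^{-1}\{\hat f_{rt}(z+rx)-f(z)\}=\int\phi_t'(x-v)Q_{nj}(v)\,dv,$$

where

$$Q_{nj}(v)=\rho^{-1}\{F_n(z+rv)-F_n(z)-f(z)rv\}.$$

By (6) and (B3), the $Q_{nj}$ converge jointly in law, locally uniformly, to

$$\frac{\theta_jv^{\gamma_j+2}}{(\gamma_j+1)(\gamma_j+2)}+f(z_j)^{1/2}W_j(v).$$

The limits are independent because they come from Brownian increments on disjoint intervals. By (8), $\sup_v|Q_{nj}(v)|/(1+|v|)^{\gamma_j+2}$ is bounded in probability. Hence $(Y_{nj})_j\to(Y_j)_j$ in law, in the topology of locally uniform convergence of all derivatives on $\mathbb R\times(0,\infty)$.

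By Skorokhod's representation we take this convergence to be almost sure, drawing each sample from its conditional law given its fields. From now on we fix an outcome and let $n\to\infty$ through the indices for which $\Omega_n$ occurs. Since $\alpha$ is arbitrary, any limit obtained in this way holds in probability on this space.

The limit fields satisfy an analogue of Lemma 2. By (7), the $i$th $x$-derivative of the noise in (1) is

$$O\{(1+|x|)^\eta t^{-i-1}\omega(t)\}.$$

Also $|E(x+tZ)^\gamma|\ge|x|^\gamma$. So the stationary points with $t\ge\epsilon$ lie in a bounded range of $x$, and $|Y|\to\infty$ as $|x|\to\infty$. For large $t$ the drift dominates $Y_x$ on that range if $\gamma$ is even, and dominates $Y_{xx}$ if $\gamma$ is odd. There is then no fold and at most one turning point.

We use the following form of Bulinskaya's lemma [Azaïs and Wschebor (2009), Proposition 6.11]. A Gaussian field with $C^1$ paths from an open subset of $\mathbb R^N$ to $\mathbb R^{N+1}$, with nonsingular covariance at every point, almost surely has no zero.

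Convolution with $\phi_t$ is injective on compactly supported distributions. So linearly independent distributions of this kind, applied to $Y_j(\cdot,t)$, give a nonsingular Gaussian vector. The lemma shows that, almost surely:

- $Y_{xxx}\ne0$ at every fold;
- no two folds, of the same or different fields, have the same $t$;
- no fold has rational $t$.

At a fold, the Jacobian of $(Y_x,Y_{xx})$ with respect to $(x,t)$ is $-tY_{xxx}^2\ne0$. Folds are therefore isolated, and finitely many have $t\ge\epsilon$. Near a fold, $\{Y_x=0\}$ is a graph $t=\psi(x)$, with $\psi'=0$ and $\psi''=-1/t$ at the fold. Thus one mode and one antimode appear as $t$ decreases. The fold itself is not a turning point, and all other stationary points continue smoothly in $t$.

Between folds, a finite mass with cap $[p,q]$ is locally Lipschitz in $t$, and almost everywhere

$$M'(t)=t\{Y_x(q,t)-Y_x(p,t)\}-(q-p)\lambda'(t)\le0. \tag{15}$$

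Indeed, the height of an antimode has derivative $tY_{xx}>0$. This is the computation in Minnotte's Theorem 1. Masses are continuous from above at fold times, and the mass of a mode is continuous across folds outside its basin.

**LEMMA 6.** *Fix a rational $\epsilon>0$ and a sufficiently large rational $T$.*

(i) *For large $n$, the folds of $Y_{nj}$ with $z+rx\in V_j$ and $\epsilon\le t\le T$ correspond one to one with those of $Y_j$ in this range of $t$, and converge to them.*

(ii) *At $t=\epsilon$, and along each of these sequences of fold times, the turning points of all the fields in these regions correspond in the same way and converge.*

(iii) *At these times, the masses of the caps contained in $V_j$, divided by $\rho_j$, converge to the finite masses of $Y_j$. The suprema of these masses over $\epsilon\le t\le T$ also converge.*

PROOF. By Lemma 2, all the stationary points concerned lie in a fixed rectangle $[-R,R]\times[\epsilon,T]$. The folds of $Y_j$ are interior, nondegenerate zeros of $(Y_x,Y_{xx})$. So (i) follows from the inverse function theorem.

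At the times in (ii), the turning points of the limit are simple zeros of $Y_x$, and so persist. Near a fold, at its own fold time, $\partial_xY_{nj}$ has a double zero and a nonvanishing second derivative. It has no sign change there. This proves (ii).

A cap contained in $V_j$ has an antimode as an endpoint. Conversely, suppose a mode and one of its neighbouring antimodes lie in $V_j$. Both then have height $f(z_j)+o(1)$. If the other end of the basin is outside $V_j$, then $g$ falls below $f(z_j)-c$ before leaving $V_j$ on that side. The level is therefore set by the antimode in $V_j$, and the cap lies in $V_j$.

By (ii), the rescaled levels converge. On a side where the limit basin is unbounded, $Y_j\to-\infty$, so the rescaled caps stay bounded. The masses thus converge. By (15), which applies to $Y_{nj}$ as well, each supremum is a maximum over $\epsilon$ and the finitely many fold times. □

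**PROOF OF PROPOSITION 1.** Every field (1) arises, up to the scaling (3), as some $Y=Y_j$. The finiteness and local form of the folds were shown above.

Lemmas 5(ii) and 6(iii) show that the finite masses of $Y(\cdot,t)$ are at most $Ct^{1/5}$ for rational $t<\epsilon_0$. By continuity from above, this holds for all $t<\epsilon_0$. The bound is valid whenever $\Omega_n$ occurs infinitely often, an event of probability at least $1-\alpha$. So the largest finite mass tends to zero almost surely as $t\to0$. By (15), every mode of finite mass must therefore split.

Suppose $Y(\cdot,t)$ had at most one turning point for every $t$. Along a sequence $t\to0$, it would be monotone on $[0,1]$ or on $[1,2]$. Its primitives converge there to a polynomial plus a Brownian motion, which would then be convex or concave. This has probability zero. Hence there are a fold and a mode of finite positive mass. In particular, a mode whose basin is $\mathbb R$ also splits.

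The supremum of the finite masses is thus positive and finite, and it is attained at a fold time $t$. Let $x$ be the location of that fold, $p\neq x$ the antimode setting the level, and $q\neq p$ the other end of the cap. If the supremum equals a given $s$, then, at this $t$,

$$\Bigl(Y_x(x),\ Y_{xx}(x),\ Y_x(p),\ Y(p)-Y(q),\ \int_{p\wedge q}^{p\vee q}\{Y-Y(p)\}-s\Bigr)=0.$$

These are five linearly independent functionals in the four parameters $(x,t,p,q)$. By Bulinskaya's lemma, the event has probability zero. □

**PROOF OF THEOREM 1.** By Proposition 1, choose a rational $\epsilon$ below the splitting times of the first two modes of $Y_1$. By Lemma 2, $g$ is unimodal at $h=Tr$. It is then unimodal at all larger $h$, since the number of modes is nonincreasing in $h$ [Silverman (1981)]. For $\epsilon r\le h\le Tr$, it has no stationary points outside $V_1$.

By Lemma 6, the folds in this range eventually occur in the same order, and in the same basins, as those of $Y_1$. The two rescaled splitting bandwidths and the corresponding masses therefore converge. Here $r=n^{-1/5}$ and $\rho=n^{-3/5}$, and (3) identifies the limit. □

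**PROOF OF THEOREM 2.** Now $r=n^{-1/5}$ and $\sigma=r^2$ at every stationary point. By Lemma 2, $g$ has exactly $k$ modes at $h=Tr$, and has no stationary point on a slope for $\epsilon r\le h\le Tr$. Take $\epsilon<H_j$. Let $h=h_{\text{test},j}$, and let $\hat\lambda$ be the level of the tested mode. Lemma 6 and (5) give

$$h/r\to H_j,\qquad r^{-2}(\hat\lambda-\lambda_j)\to\Lambda_j,\qquad\sup|g-f_h|=O(r^2L^{1/2}). \tag{16}$$

The finite ends of the basin are within $Rr$ of $z_{j\pm1}$. We drop the index from $p_j$, $q_j$ and $\lambda_j$.

(a) The estimated cap lies in a fixed compact subinterval of $(a,b)$, on which $f_h-f=O(h^2)$. Consider a point belonging to exactly one of this cap and $[p,q]$.

If it belongs to the cap, then $g\ge\hat\lambda$ and $f\le\lambda+O(r^2)$ there. If it belongs to $[p,q]$, then $f\ge\lambda$, and either $g<\hat\lambda$ or the point is within $Rr$ of $z_{j\pm1}$. In all cases, $|f-\lambda|$ and $|g-\hat\lambda|$ are $O(r^2L^{1/2})$.

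By (A4), such points have total length $O(rL^{1/4})$. Consequently

$$M_j-\mathscr M_j=\int_p^q(g-f_h)+\int_p^q(f_h-f)-(q-p)(\hat\lambda-\lambda)+o(r^2).$$

The first integral is at most $2\sup|G_n|=O_P(n^{-1/2})$ in absolute value. The second is $\tfrac12h^2\{f'(q)-f'(p)\}+o(h^2)$. The limit follows from (16).

Suppose the limit equals a given $s$. Then there are a fold $(x,t)$ of some $Y_{i'}$ and an antimode $v$ of some $Y_i(\cdot,t)$ with

$$\tfrac12t^2\{f'(q)-f'(p)\}-(q-p)Y_i(v,t)=s.$$

Here $v\ne x$ if $i=i'$. Together with the equations for the fold and the antimode, this gives four linearly independent equations in $(x,t,v)$. Bulinskaya's lemma shows that there is no atom.

(b) and (c). By Lemma 1(i), the equation $f_h=\lambda$ has exactly one root $a+hs$ in $(-\infty,z_1-\delta]$. On $[z_1-\delta,z_2]$ we have $f_h\ge\lambda-O(h^2)$. Using (16) and $F_h(z_2)-F(z_2)=O(h^2)$,

$$\begin{aligned}M_1&=\int_{a+hs}^{z_2}(f_h-\lambda)+O(r^2L^{1/2})\\&=\mathscr M_1-\{F_h(a+hs)-\lambda hs\}+O(r^2L^{1/2}).\end{aligned} \tag{17}$$

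Uniformly for $-C\le v\le\log(1/h)$,

$$f_h(a+hv)=f(a+)\Phi(v)+\{f'(a+)+o(1)\}\,hE(v+Z)_+,$$

$$F_h(a+hv)=f(a+)\,hE(v+Z)_++\tfrac12\{f'(a+)+o(1)\}\,h^2E(v+Z)_+^2.$$

Recall that $E(v+Z)_+=v\Phi(v)+\phi(v)$.

In case (b), $s\to s_0=\Phi^{-1}(\lambda/f(a+))$. The term in braces in (17) is then $hf(a+)\phi(s_0)+o(h)$, as required.

In case (c), the first expansion puts $s$ in $(0,\log(1/h))$ and gives

$$\lambda\{1-\Phi(s)\}\sim f'(a+)\,hE(s+Z)_+.$$

Hence $s^2\sim2\log(1/h)$, and

$$0\le E(s+Z)_+-s\le\{1-\Phi(s)\}/s=O(h).$$

The term in braces in (17) is therefore asymptotic to $f'(a+)h^2\log(1/h)$. Since $\log(1/h)\sim L/5$, the result follows. □

**PROOF OF THEOREM 3.** Let $c_0>0$ be the least oscillation of $f$ on a collar. Take $\delta_0<\delta$ so small that $f$ oscillates by less than $c_0/2$ on each $[z_j-\delta_0,z_j+\delta_0]$. Take $h_0$ so small that $Ah_0<\delta_0$, and that $|f_h-f|$ on $\bigcup V_j$ is as small as required below.

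We prove (b) first. The existence statement follows from Lemma 2(ii). If a basin contains $[z-\delta_0,z+\delta_0]$ for a true mode $z$, then Lemma 5(i) forces $h>\epsilon_0r$. So $\sup|g-f_h|\to0$ by (5). On a fixed neighbourhood of $z$, $g$ then exceeds both values $g(z\pm\delta_0)$ by a fixed amount. The level is at most the larger of these two values. This gives $m_0$, depending only on $f$ and $\delta_0$.

For (a), we show that a mode whose cap $I$ contains a collar is principal. This is clear if $I=\mathbb R$, so let $I$ be bounded. In the units of the stationary point to which the collar belongs, we must have $t\ge\tau_0$. Otherwise Lemma 5(i) would apply at every point of $V$ and give $|I|\to0$. Thus $nh\ge\sigma^{-1/2}$, and $\sup|g-f_h|\to0$ by (5).

For small $h_0$, the maximum of $f_h$ on $I$ is therefore at least $\lambda+3c_0/4$, while $f_h=\lambda+o(1)$ at the ends of $I$. The maximum is attained at an interior point $w$. By Lemma 1, $w$ lies within $Ah$ of a true mode $z$. The choice of $\delta_0$ gives $g>\lambda$ throughout $[z-\delta_0,z+\delta_0]$. This interval contains $w$ and neither end of $I$, so it lies inside $I$. The mode is principal.

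The cap of a minor mode thus contains no collar. It lies either in a slope or in some $V_j$. By Lemma 4, caps in slopes have mass $O(L^8n^{-2/3})$, which is $o(\rho_j)$ for every $j$.

For caps in $V_j$, we divide the bandwidths into three ranges.

- For $h\le\epsilon r_j$, with $\epsilon\le\epsilon_0$, their masses are at most $C\rho_j\{\epsilon^{1/5}+o(1)\}$, by Lemma 5(ii).
- For $\epsilon r_j\le h\le Tr_j$, the supremum of their masses, divided by $\rho_j$, converges to the corresponding supremum for $Y_j$, by Lemma 6. These modes are minor, since their masses are eventually below $m_0$. Also $Tr_j\le\bar h_n$ for large $n$.
- For $Tr_j\le h\le h_0$, there are no such caps, by Lemma 2(ii).

Let $\epsilon\to0$. By (3), the supremum over minor caps in $V_j$, divided by $\rho_j$, converges to $\mu_jS_j$, jointly in $j$. Finally, $\rho_j=n^{-(\gamma_j+2)/(2\gamma_j+3)}$, so only the indices with the largest $\gamma_j$ contribute to the limit. □

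**PROOF OF COROLLARY 1.** By Theorem 3, with probability tending to one, the modes of $\hat f_{h_*}$ with mass above $n^{-1/2}$ are exactly the principal ones. By Lemma 2, the $\hat z_j$ then correspond one to one with the $z_j$, and $|\hat z_j-z_j|\le Ah_*$.

Since $h_*n^{1/5}\to\infty$, (9) and (10) show that $\hat f_{h_*}(\hat z_j)\to f(z_j)$ and $\hat f_{h_*}''(\hat z_j)\to\theta_j$ in probability. Hence $\hat\mu_j\to\mu_j$.

The infimum of the adjusted $p$-values over minor modes is $\hat p(M_n^*(h_*))$. By Theorem 3(a), it converges in law to $1-\Gamma(S)$, where $S=\max_j\mu_jS_j$ and $\Gamma$ is the distribution function of $S$. By Proposition 1, $\Gamma$ is continuous, so this limit is uniform on $(0,1)$. Principal modes have $\hat p\le\hat p(m_0)$, which tends to zero in probability. □
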